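\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{The Settling Time of Random Selection\\ and a Sturmian Cantor Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how long $M$ users need to settle on the socially optimal channel allocation under the Random Selection rule of Tekin and Liu, in which every user on an overloaded channel draws a new channel at random. The mean of this time was known to be finite. We show that its size depends on the binary digits of the optimal load. With two channels, and a fraction $\kappa$ of the users belonging on the first, the mean is $e^{MI(\kappa)+o(M)}$, where $I(\kappa)$ is the Kullback--Leibler divergence from $\kappa$ to a Cantor set built from Sturmian expansions. Off this set we find the exact asymptotics and the limit law. On it the mean is $\Theta(\sqrt M\log M)$. Thus a one-third split is reached quickly, while an even split takes about $(9/8)^{M/2}$ slots. With three or more channels the time is exponential outside an explicit countable family of hyperplanes, and polynomial at infinitely many exceptional targets.
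\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we ask how quickly users who cannot communicate reach an allocation that all of them know to be optimal. There are $N$ channels and $M$ users, and the rate of a channel falls as its load grows. For constant channel rates, Tekin and Liu \cite{tekin} proposed the Random Selection (RS) algorithm. In its first phase the users learn the interference functions and compute the optimal loads. In its second phase a user keeps its channel if it earns at least what the optimum promises there, and otherwise draws a channel uniformly at random. Theorem 3 of \cite{tekin} states that the expected time to reach the optimum is finite, and gives no rate.

The first phase is slow for an evident reason: it waits for all users to meet on one channel. It is also needed only once. The second phase has to run again whenever the allocation is disturbed. We call its duration $T$ the \emph{settling time}, and we ask two questions: (1) how does $T$ grow with the number of users, and (2) which optimal allocations are easy to reach?

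Since dissatisfied users spread out evenly, one might expect balanced allocations to be the easiest. In fact they are exponentially hard. For two channels, let $\kappa$ be the limiting fraction of users that the optimum puts on the first. We prove that
\begin{equation}\label{eq:main}
\lim_{M\to\infty}\frac1M\log E[T]=\min_{x\in\mathcal C}D(\kappa\|x),
\end{equation}
where $D(\kappa\|x)=\kappa\log\frac\kappa x+(1-\kappa)\log\frac{1-\kappa}{1-x}$. Here $\mathcal C$ is the closure of the set of numbers whose $n$th binary digit is $\lfloor(n+1)\rho\rfloor-\lfloor n\rho\rfloor$ for all $n\ge1$, for some $\rho\in(0,1)$. For irrational $\rho$ these digits form a characteristic Sturmian word. The set $\mathcal C$ is a Cantor set of Hausdorff dimension zero, and its largest gaps are $(\frac13,\frac23)$, $(\frac17,\frac27)$ and $(\frac57,\frac67)$. Our results fall into three cases. Each holds from every non-optimal initial allocation.

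In the first case there are two channels and $\kappa$ lies in a gap of $\mathcal C$. The load then locks into a periodic oscillation that keeps jumping over the optimum. We determine $E[T]$ up to a factor $1+o(1)$ and show that $T$ is asymptotically exponentially distributed. For the even split, $E[T]\sim\sqrt{\pi M/2}\,(9/8)^{M/2}$, an expression that exceeds $10^{27}$ at $M=1000$.

In the second case there are two channels and the optimal fraction is within $O(M^{-1/2})$ of $\mathcal C$. We show that $E[T]=\Theta(\sqrt M\log M)$. This covers the fractions $1/3$, $2/7$ and $9/31$, and uncountably many irrational ones such as $0.10110101\ldots$ in base two. Both two-channel results hold for any fixed switching probability, with a Cantor set that depends on that probability.

In the third case there are at least three channels. We show that the settling time is exponential unless the optimal fractions satisfy one of an explicit list of linear relations. We also give, for every $N$, infinitely many targets that are reached in polynomial time.

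The closest earlier work is by Reents, Metzler and Kinzel \cite{reents}. They introduced the two-channel chain as a strategy for the minority game, where $M$ is odd, the threshold is $M/2$ and nothing is absorbed. They found that its stationary law has two peaks, which are the endpoints of our central gap. They did not treat other thresholds or hitting times. Redrawing after a collision was analyzed by an absorbing-chain argument in \cite{anandkumar}. Faster convergence is known for rules that use more information. Ackermann et al.\ \cite{ackermann} let the migration probability depend on the observed load, and Cornejo et al.\ \cite{cornejo} use memory together with binary feedback. Oscillations under noisy binary feedback are studied in \cite{dornhaus}. We know of no earlier sharp estimate of the settling time of RS, and of no earlier observation that it depends on the arithmetic of the target.

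The mean-field limit of the two-channel chain is a \emph{contracted rotation}. The periodic orbits of these maps and their Cantor set of exceptional parameters were described by Ding and Hemmer \cite{ding}, Bugeaud \cite{bugeaud}, and Bugeaud and Conze \cite{conze}. Laurent and Nogueira \cite{laurent} proved that the exceptional set has dimension zero. Lemmas \ref{lem:cycle} and \ref{lem:closing} below belong to that theory, and we prove them only to have them in our parametrization. The renewal method for rare events is also classical \cite{aldous}. Our contribution is the analysis of the finite population, whose absorbing state sits exactly on the discontinuity of the limiting map.

Section \ref{sec:prelim} sets up the model and its mean-field limit. Sections \ref{sec:case1}, \ref{sec:case2} and \ref{sec:case3} treat the three cases, and Sect.~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

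When channel $j$ carries $n$ users, each receives $\mu_jg_j(n)$, where $\mu_j>0$ and $g_j$ is strictly decreasing. The \emph{target} $(k_1,\dots,k_N)$ is the load vector of the socially optimal allocation. In the second phase of RS, a user on channel $j$ redraws when its payoff is below $\mu_jg_j(k_j)$. This happens exactly when the channel is \emph{overloaded}, meaning that it carries more than $k_j$ users. All redraws in a slot are simultaneous, independent and uniform on $\{1,\dots,N\}$. Since $\sum_jk_j=M$, some channel is overloaded unless the loads equal the target. Let $T$ be the first time that they do.

Throughout, $N$ is fixed, $M\to\infty$ and $k_j/M\to\kappa_j>0$. The initial load vector is arbitrary but different from the target, and all estimates are uniform in it. Inequalities are claimed for large $M$. The letters $c,C$ denote positive constants that do not depend on $M$ and may change from line to line.

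Until Sect.~\ref{sec:case3} we take $N=2$ and write $k=k_1$, $\kappa=\kappa_1$ and $\theta=k/M$. We let a dissatisfied user change channel with a fixed probability $p\in(0,1)$, and put $\lambda=1-p$. RS is the case $p=1/2$. Let $X_t$ be the load of channel 1. A \emph{0-step} takes a load $y$ to $\mathrm{Bin}(y,\lambda)$, and a \emph{1-step} takes it to $y+\mathrm{Bin}(M-y,p)$. The chain makes a 0-step if $X_t>k$ and a 1-step if $X_t<k$. It is convenient to let it continue after time $T$, by making a 0-step when $X_t=k$.

Put $f_0(x)=\lambda x$ and $f_1(x)=\lambda x+p$. Given letters $w_0,w_1,\ldots\in\{0,1\}$, the \emph{driven chain} $Y$ makes a $w_t$-step at time $t$, whatever its state. We couple it with $X$ so that they agree for as long as they use the same letters. In the driven chain the users move independently. So $Y_t$ is a sum of $M$ independent Bernoulli variables, $E[Y_t]/M=f_{w_{t-1}}\circ\dots\circ f_{w_0}(Y_0/M)$, and Hoeffding's inequality gives
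\begin{equation}\label{eq:hoeff}
P\big(|Y_t-E[Y_t]|\ge\epsilon M\big)\le2e^{-2M\epsilon^2}.
\end{equation}

\begin{lemma}\label{lem:step}
There is $\epsilon_0>0$ such that the result $Y$ of a $w$-step from any load $y$ satisfies:
\begin{enumerate}
\item[(i)] $P(Y=k)\le CM^{-1/2}$;
\item[(ii)] $P(Y=k)\le CM^{-1/2}P(|Y-k|\le3\sqrt M)$;
\item[(iii)] $P(Y=k)\ge cM^{-1/2}e^{-CM\epsilon^2}$ if $|f_w(y/M)-\theta|\le\epsilon\le\epsilon_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By exchanging the channels we may take $w=0$, so that $Y\sim\mathrm{Bin}(y,\lambda)$. Then $P(Y=k)$ is zero if $y<k$ and is $O(y^{-1/2})$ otherwise, which gives (i).

If $|E[Y]-k|\le2\sqrt M$, Chebyshev's inequality gives $P(|Y-k|\le3\sqrt M)\ge3/4$, and (ii) follows from (i). Otherwise the mode is at least $\sqrt M$ away from $k$. By unimodality, each of the $\lfloor\sqrt M\rfloor$ integers next to $k$ on the side of the mode is at least as likely as $k$, and (ii) holds again.

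In (iii), for small $\epsilon_0$ we have $y\ge cM$ and $|k/y-\lambda|\le C\epsilon$, and $k/y$ is bounded away from $0$ and $1$. Stirling's formula gives $P(Y=k)\ge cy^{-1/2}e^{-yD(k/y\|\lambda)}$. Now use $D(u\|\lambda)\le(u-\lambda)^2/(\lambda p)$. \qed
\end{proof}

For the rest of this section $\theta$ may be any number in $(0,1)$. A \emph{$\theta$-orbit} is a sequence $x_t\in[0,1]$ with letters $w_t$ such that $x_{t+1}=f_{w_t}(x_t)$, where $w_t=1$ if $x_t<\theta$ and $w_t=0$ if $x_t>\theta$. Either letter is allowed if $x_t=\theta$. A \emph{$\theta$-cycle} is a periodic $\theta$-orbit that avoids $\theta$.

Every $\theta$-orbit enters the interval $J=[\lambda\theta,\lambda\theta+p]$ by the time it first reaches or crosses $\theta$. This takes a bounded number of steps if $\theta$ is bounded away from $0$ and $1$. From a point of $J$, the letter $w$ leads into $J_w\subset J$, where
\begin{equation}\label{eq:J}
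J_0=[\lambda\theta,\ \lambda^2\theta+\lambda p],\qquad J_1=[\lambda^2\theta+p,\ \lambda\theta+p].
\end{equation}
Note that $J_1$ lies to the right of $J_0$, at distance $p^2$.

For $\rho\in(0,1)$ define
\[
a(\rho)=p^2\sum_{n\ge2}\lambda^{n-2}\big(\lceil n\rho\rceil-1\big),\qquad
b(\rho)=p^2\sum_{n\ge2}\lambda^{n-2}\lfloor n\rho\rfloor .
\]
The function $b$ increases strictly from $0$ to $1$, is right-continuous, and has left limits $a$. It jumps exactly at the reduced fractions $r/q$, by
\begin{equation}\label{eq:length}
b(r/q)-a(r/q)=\frac{p^2\lambda^{q-2}}{1-\lambda^q}.
\end{equation}
We call the interval $(a(r/q),b(r/q))$ a \emph{gap of period $q$}. Let $\mathcal C$ be the complement of all gaps in $[0,1]$, that is, the closure of the range of $b$. For $p=1/2$, summation by parts shows that this is the set described in the introduction.

By the identity $\sum_{q\ge1}\varphi(q)\lambda^q/(1-\lambda^q)=\lambda/p^2$ for Euler's function $\varphi$, the gaps have total length $1$. Removing those of period at most $Q$ leaves at most $Q^2$ intervals of total length $O(Q\lambda^Q)$. Hence $\mathcal C$ has Hausdorff dimension zero.

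\begin{lemma}\label{lem:cycle}
A $\theta$-cycle exists if and only if $\theta$ lies in a gap $(a,b)$. It is then unique and depends only on the gap. Its set of points $\Gamma\subset(0,1)$ has size equal to the period of the gap, and $\Gamma\cap[a,b]=\{a,b\}$. Every $\theta$-orbit that meets $[a,b]$ converges to $\Gamma$.
\end{lemma}
\begin{proof}
For a reduced fraction $r/q\in(0,1)$ and $i\in\mathbb Z$ put
\[
y_i=p^2\sum_{n\ge1}\lambda^{n-1}\lfloor(nr+i)/q\rfloor .
\]
Then $y_{i+q}=y_i+p$. Shifting $n$ gives $y_{i-r}=\lambda y_i$ for $0\le i<q$. Hence
\begin{equation}\label{eq:cycle}
y_{i-r+q}=f_1(y_i)\quad(0\le i<r),\qquad y_{i-r}=f_0(y_i)\quad(r\le i<q).
\end{equation}
Also $y_{r-1}=a(r/q)=:a$ and $y_r=b(r/q)=:b$. For $0\le i\le q-2$, let $n_i\in\{1,\dots,q-1\}$ solve $n_ir+i+1\equiv0\pmod q$. By \eqref{eq:length},
\begin{equation}\label{eq:spacing}
y_{i+1}-y_i=\frac{p^2\lambda^{n_i-1}}{1-\lambda^q}\ge b-a.
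\end{equation}
Each of $y_0,\dots,y_{q-1}$ is fixed by a composition using both $f_0$ and $f_1$, and so lies in $(0,1)$. These points therefore form a $\theta$-cycle $\Gamma$ for every $\theta\in(a,b)$.

Conversely, let a $\theta$-cycle have points $z_0<\dots<z_{q-1}$, of which $r$ are below $\theta$. It lies in $J$ and uses both letters. Since $f_0,f_1$ are increasing and $J_0$ is to the left of $J_1$, it permutes the indices by $i\mapsto i-r\bmod q$. This permutation is a single cycle, so $\gcd(r,q)=1$. The $z_i$ satisfy \eqref{eq:cycle}, which has only one solution because $\lambda<1$. So $z_i=y_i$, and $\theta$ lies in the gap of $r/q$. Uniqueness follows because the gaps are disjoint.

Finally, let $x_0\in[a,\theta]$ and $w_0=1$, and let $(a_t)$ be the orbit of $a$. We claim that the two orbits have the same letters. If this holds before time $t\ge1$, then $x_t=a_t+\lambda^t(x_0-a)$. If $a_t\ge b$ then $x_t>\theta$, and if $a_t=a$ then $x_t<\theta$. If $a_t<a$ then $x_t\le a$ by \eqref{eq:spacing}. This proves the claim, and so $x_t-a_t\to0$. The case $x_0\in[\theta,b]$, $w_0=0$ is symmetric. \qed
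\end{proof}

\begin{lemma}\label{lem:closing}
Let $(x_t)$ be a $\theta$-orbit and $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(i)] There are $s<t\le C\log(1/\epsilon)$ with $|x_t-x_s|\le p\epsilon$. The constant is uniform for $\theta$ bounded away from $0$ and $1$.
\item[(ii)] Suppose that $s<t$, $|x_t-x_s|\le p\epsilon$, and $|x_u-\theta|>\epsilon$ for $s\le u<t$. Then $\theta$ lies in a gap, and every point of $\Gamma$ is within $\epsilon$ of one of $x_s,\dots,x_{t-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set of points reachable from $J$ in $n$ steps is a union of at most $n+1$ disjoint intervals, each of length at most $p\lambda^n$. Indeed, at each step at most one interval is split by $\theta$, and the images stay disjoint by \eqref{eq:J}. Take the least $n$ with $\lambda^n\le\epsilon$. From $n$ steps after its entry into $J$ the orbit stays in this set, so two of the next $n+2$ points lie in the same interval. This gives (i).

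For (ii), let $z$ be the fixed point of $f_{w_{t-1}}\circ\dots\circ f_{w_s}$. Then $|z-x_s|=|x_t-x_s|/(1-\lambda^{t-s})\le\epsilon$. So $z$ and its successive images are within $\epsilon$ of $x_s,\dots,x_{t-1}$, and lie strictly on the same sides of $\theta$ as these points. They form a $\theta$-cycle, and Lemma \ref{lem:cycle} applies. \qed
\end{proof}

\section{Exact Settling Time inside a Gap (Case 1)}\label{sec:case1}

In this section $\kappa$ lies in a gap $(a,b)$ of period $q$, with cycle $\Gamma$. Put
\[
\beta(x)=\binom Mk x^k(1-x)^{M-k},\qquad\beta=\beta(a)+\beta(b).
\]
We have $\beta(x)=e^{-MD(\kappa\|x)+o(M)}$, and $D(\kappa\|x)$ increases strictly as $x$ moves away from $\kappa$ on either side. Therefore $e^{-CM}\le\beta\le e^{-cM}$ and
\begin{equation}\label{eq:sumbeta}
\sum_{z\in\Gamma}\beta(z)=(1+o(1))\beta .
\end{equation}
Fix $\epsilon>0$ with $3\epsilon<\min(\kappa-a,b-\kappa)$, and let $U$ be the open $\epsilon$-neighborhood of $\Gamma$. We first show that the chain finds the cycle quickly, and then describe how it leaves.

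\begin{lemma}\label{lem:lock}
There is a constant $m$ such that, from any state, with probability at least $1-e^{-cM}$ we have $X_t/M\in U$ for some $1\le t\le m$.
\end{lemma}
\begin{proof}
Every $\kappa$-orbit enters $U$. Indeed, by Lemma \ref{lem:closing} it comes within $\epsilon/2$ of $\Gamma$ or of $\kappa$, and in the latter case it converges to $\Gamma$ by Lemma \ref{lem:cycle}.

Call $x_0,\dots,x_m$ an \emph{$m$-approximate orbit} if its letters obey the rule for some threshold within $1/m$ of $\kappa$, and $|x_{t+1}-f_{w_t}(x_t)|\le1/m$ for $t<m$. Suppose that for every $m$ there were one with $x_1,\dots,x_m\notin U$. A diagonal subsequence would then converge to a $\kappa$-orbit that avoids $U$ from time $1$ on, which is impossible. So for some $m$ every $m$-approximate orbit visits $U$ at a positive time. By \eqref{eq:hoeff}, applied to single steps, $(X_t/M)_{t\le m}$ is such a sequence with probability at least $1-2me^{-2M/m^2}$. \qed
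\end{proof}

Let $(z_u)$ be the $\kappa$-orbit of a point $z_0\in\Gamma$. Let $Y$ be driven by its letters, with $|Y_0/M-z_0|<\epsilon$. Call $u$ a \emph{defect} if $(Y_u-k)(z_u-\kappa)\le0$, and let $\tau$ be the first defect. A visit to $k$ is a defect, and $X=Y$ up to and including time $\tau$. Put $\ell=\lceil2\log M/\log(1/\lambda)\rceil$.

\begin{lemma}\label{lem:defect}
Uniformly in $z_0$, $Y_0$ and $u$:
\begin{enumerate}
\item[(i)] $P(\tau\le M)\le e^{-cM}$;
\item[(ii)] $P(\tau=u)\le C\beta$ for $u\ge\ell$;
\item[(iii)] $P(\tau=u,\ Y_u=k)=\beta(z_u)+o(\beta)$ for $2\ell\le u\le M$.
\end{enumerate}
\end{lemma}
\begin{proof}
The mean $E[Y_u]/M$ is within $\epsilon$ of $z_u$, and $|\theta-\kappa|\le\epsilon$. A defect thus requires a deviation of at least $\epsilon M$, and (i) follows from \eqref{eq:hoeff}.

Let $u\ge\ell$. Whatever its initial channel, each user is on channel 1 at time $u$ with probability within $\lambda^u\le M^{-2}$ of $z_u$. Multiplying over the users, we get, for every initial state and every $j$,
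\begin{equation}\label{eq:mix}
P(Y_u=j)=\big(1+O(1/M)\big)\,P\big(\mathrm{Bin}(M,z_u)=j\big).
\end{equation}
Beyond $k$, on the side away from $Mz_u$, consecutive binomial probabilities decrease by a factor bounded away from $1$. So $u$ is a defect with probability at most $C\beta(z_u)$. With \eqref{eq:sumbeta} this gives (ii).

For (iii), by \eqref{eq:mix} it suffices to show that $P(\tau<u,\ Y_u=k)=o(\beta)$. The event $\tau\le u-\ell$ contributes at most $e^{-cM}C\beta$, by (i) and by \eqref{eq:mix} applied to the last $\ell$ steps. The event $u-\ell<\tau<u$ contributes at most $\ell\,C\beta\cdot CM^{-1/2}$, by (ii) and Lemma \ref{lem:step}(i). \qed
\end{proof}

\begin{theorem}\label{thm:gap}
If $\kappa$ lies in a gap $(a,b)$ of period $q$, then
\[
E[T]\sim\frac{q}{\binom Mk\left[a^k(1-a)^{M-k}+b^k(1-b)^{M-k}\right]},
\]
and $T/E[T]$ converges in distribution to an exponential variable of mean $1$.
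\end{theorem}
\begin{proof}
Cut the trajectory into consecutive \emph{attempts}. An attempt first waits at most $m$ steps for a time $\sigma$ with $X_\sigma/M\in U$. If there is none, it ends after those $m$ steps. Otherwise it takes the point of $\Gamma$ nearest to $X_\sigma/M$ as $z_0$ and ends at the first defect, at time $\sigma+\tau$. Call the attempt \emph{long} if it finds $U$ and $\tau\ge\ell$, and \emph{short} otherwise.

A short attempt lasts at most $m+\ell$ steps. By Lemmas \ref{lem:lock} and \ref{lem:defect}(i), an attempt is short with conditional probability at most $e^{-cM}$. So there is a constant $R$ such that the first $R$ attempts are all short with probability $o(\beta)$. Let $H_j$ be the event that the first $j-1$ attempts are short and the $j$th finds $U$, at a time $\sigma_j$. Then $\sum_{j\le R}P(H_j)=1+o(1)$.

Put $n_0=R(m+\ell)+2\ell=O(\log M)$, and let $n_0\le t<n_0+q$. On $H_j$ with $j\le R$ we have $2\ell\le t-\sigma_j\le M$. If $X_t=k$ and one of the first $R$ attempts is long, then the first long attempt ends no later than $t$.

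By Lemma \ref{lem:defect}(ii), the probability that this attempt ends before $t$ is $O(\beta\log M)$. That event is determined by time $t-1$, so by Lemma \ref{lem:step}(i) it contributes $o(\beta)$ to $P(X_t=k)$. Given $H_j$ and the history up to $\sigma_j$, the probability that the $j$th attempt ends exactly at $t$ with $X_t=k$ is $\beta(z_{t-\sigma_j})+o(\beta)$, by Lemma \ref{lem:defect}(iii). As $t$ runs over $q$ consecutive values, $z_{t-\sigma_j}$ runs over $\Gamma$. Hence \eqref{eq:sumbeta} gives
\begin{equation}\label{eq:rate}
\sum_{t=n}^{n+q-1}P_x(X_t=k)=(1+o(1))\beta
\end{equation}
for $n=n_0$, uniformly in the initial state $x$, including $x=k$. By the Markov property, \eqref{eq:rate} then holds uniformly for all $n\ge n_0$.

Fix $s>0$, and put $\zeta=e^{-s\beta/q}$ and $G_x=\sum_{t\ge1}\zeta^tP_x(X_t=k)$. The terms with $t<n_0$ sum to $O(M^{-1/2}\log M)$. So by \eqref{eq:rate},
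\[
G_x=o(1)+(1+o(1))\frac{\beta\,\zeta^{n_0}}{1-\zeta^q}\longrightarrow\frac1s
\]
uniformly in $x$. For $x\ne k$, the strong Markov property gives $G_x=E_x[\zeta^T](1+G_k)$, so $E_x[\zeta^T]\to1/(1+s)$. Thus $\beta T/q$ converges to the exponential law along every sequence of initial states.

In particular $\max_xP_x(T>q/\beta)\le1/2$. By the Markov property the variables $\beta T/q$ have uniformly exponential tails, so their means converge to $1$. \qed
\end{proof}

For RS with $k=M/2$ we have $(a,b)=(\frac13,\frac23)$ and $q=2$, which gives the formula $\sqrt{\pi M/2}\,(9/8)^{M/2}$ of the introduction. If instead all users redrew until the loads were right, the mean time would be $2^M/\binom{M}{M/2}\sim\sqrt{\pi M/2}$. Letting the satisfied users stay therefore costs a factor asymptotic to $(9/8)^{M/2}$.

\section{Fast Settling on the Cantor Set (Case 2)}\label{sec:case2}

Let $d$ be the distance from $\theta=k/M$ to $\mathcal C$. When $d=O(M^{-1/2})$, the load keeps returning to within $O(\sqrt M)$ of $k$, and each return hits $k$ with probability of order $M^{-1/2}$. We show that these returns take order $\log M$ slots on average. This holds even at $\kappa=1/3$, where the limiting orbit of RS has period two, because the return from one side of the threshold is always slow.

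\begin{lemma}\label{lem:slow}
For $w\in\{0,1\}$ let $(x^w_t)$ be a $\theta$-orbit that starts at $\theta$ with the letter $w$. If $2\Delta<p^3\lambda^{2n}$, then for at least one $w$ we have $|x^w_t-\theta|>\Delta$ for all $1\le t\le n$.
\end{lemma}
\begin{proof}
Suppose that $x^0_u$ and $x^1_v$ are within $\Delta$ of $\theta$, where $1\le u,v\le n$. Consider the sequences
\[
A=(x^0_0,\dots,x^0_{u-1},x^1_0,\dots,x^1_{v-1},\theta),\quad
B=(x^1_0,\dots,x^1_{v-1},x^0_0,\dots,x^0_{u-1},\theta),
\]
indexed from $0$ to $u+v$. All their terms lie in $J$. Each term but the last carries a letter, which maps it to within $\Delta$ of the next term.

Put $h_i=|A_i-B_i|+2\Delta$. If $h_{i+1}<p^2$, the images of $A_i$ and $B_i$ lie in the same one of the intervals \eqref{eq:J}. Then $A_i$ and $B_i$ carry the same letter, and $h_i\le h_{i+1}/\lambda+2\Delta$. Starting from $h_{u+v}=2\Delta$, downward induction gives
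\[
h_i\le2\Delta\sum_{j=0}^{u+v-i}\lambda^{-j}\le\frac{2\Delta\lambda^{-2n}}p<p^2
\]
for every $i$. So all letters agree. But the first letters are $0$ and $1$, a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:fast}
There is $d_0>0$ such that $E[T]\le C\sqrt M\,(\log M)\,e^{CMd^2}$ whenever $d\le d_0$. If $d=O(M^{-1/2})$, then $E[T]=\Theta(\sqrt M\log M)$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Put $d_0=\min(\epsilon_0,1)/4$ and $\epsilon=\max(2d,K/\sqrt M)$, where $K$ is a large constant. Let $(x_u)$ be a $\theta$-orbit with $x_0=X_0/M$, and let $t\ge1$ be the first time with $|x_t-\theta|\le\epsilon$.

The points $x_u$ with $1\le u<t$ are pairwise more than $p\epsilon/2$ apart. Otherwise Lemma \ref{lem:closing}(ii) would show that $\theta$ lies in a gap, and that both of its endpoints are within $\epsilon/2$ of such points. One endpoint is at distance $d\le\epsilon/2$ from $\theta$, which contradicts the choice of $t$. By Lemma \ref{lem:closing}(i), it follows that $t\le C\log M$.

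Drive $Y$ from $X_0$ by the letters of this orbit, so that $E[Y_u]=Mx_u$. Consider the event that $|Y_u/M-x_u|<|x_u-\theta|$ for $1\le u<t$ and that $|Y_{t-1}/M-x_{t-1}|\le\epsilon$. By \eqref{eq:hoeff} and the separation just proved, it fails with probability at most
\[
4\sum_{j\ge0}e^{-2K^2(1+jp/2)^2}+2e^{-2K^2},
\]
which is below $1/2$ for large $K$. On this event $X=Y$ up to time $t$, and $|f_{w_{t-1}}(Y_{t-1}/M)-\theta|\le2\epsilon$. By Lemma \ref{lem:step}(iii), from every state,
\[
P(T\le C\log M)\ge cM^{-1/2}e^{-CMd^2}.
\]
The Markov property now gives the upper bound.

\emph{Lower bound.} Let $d\le Z/\sqrt M$, and let the constants depend on $Z$. Take $n=\lfloor c_1\log M\rfloor$, with $c_1$ so small that $6M^{-1/4}<p^3\lambda^{2n}$ and $(p/2)^n\ge M^{-1/12}$. Exchanging the channels does not change $T$. It does not change $d$ either, since $\mathcal C$ is symmetric about $1/2$ by Lemma \ref{lem:cycle}. So by Lemma \ref{lem:slow} we may assume that
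\begin{equation}\label{eq:slow}
|x^0_u-\theta|>3M^{-1/4}\qquad(1\le u\le n).
\end{equation}
Call a state $y$ \emph{close} if $|y-k|\le3\sqrt M$. We claim that from any close state, with probability at least $c$, at most one of the next $n$ states is close.

First start from any $y\in[k,k+M^{3/4}]$, and drive $Y$ by the letters of $x^0$. By \eqref{eq:hoeff}, with probability $1-o(1)$ we have $|Y_u/M-x^0_u|\le2M^{-1/4}$ for all $u\le n$. By \eqref{eq:slow}, $X$ then agrees with $Y$ and none of the next $n$ states is close. This covers the close states $y\ge k$.

Now let $y<k$ be close. Among the $n+1$ scales $\gamma=(p/2)^iM^{-1/4}$, $0\le i\le n$, there is one such that none of the numbers $|x^1_u-\theta|$, $1\le u\le n$, lies in $(p\gamma/2,\gamma]$. Fix it, and note that $\gamma\ge M^{-1/3}$. Drive $Y$ from $y$ by the letters of $x^1$. With probability $1-o(1)$,
\begin{equation}\label{eq:track}
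|Y_u/M-x^1_u|\le\gamma/2\qquad(0\le u\le n).
\end{equation}
If $|x^1_u-\theta|>\gamma$ for all $1\le u\le n$, the claim follows as before. Otherwise let $v\ge1$ be the first time this fails, so that $|x^1_v-\theta|\le p\gamma/2$. On the event \eqref{eq:track}, we have $X=Y$ up to time $v$, none of $X_1,\dots,X_{v-1}$ is close, and $X_v\le k+M^{3/4}$. By the previous paragraph it remains to show that $P(Y_v\ge k)\ge c$.

We have $x^1_v\ge\theta-d$. To see this, suppose that $x^1_v<\theta$, and let $z$ be the fixed point of the composition of the first $v$ maps of $x^1$. Then
\[
\theta-x^1_v\ \le\ \theta-z=\frac{\theta-x^1_v}{1-\lambda^v}\ \le\ \frac\gamma2 .
\]
The next $v-1$ images of $z$ are within $\gamma/2$ of $x^1_1,\dots,x^1_{v-1}$. So they lie on the same sides of $\theta$ as these points, at distance more than $\gamma/2$ from $\theta$. Thus $z$ is the point nearest to $\theta$ on a $\theta$-cycle, and $\theta-z=d$ by Lemma \ref{lem:cycle}.

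It follows that $E[Y_v]\ge k-(Z+3)\sqrt M$. The channel that loses users in the last step has expected load at least $\min(k,M-k)-3\sqrt M$, so $\mathrm{Var}(Y_v)\ge E[\mathrm{Var}(Y_v\mid Y_{v-1})]\ge cM$. Since $Y_v$ is a sum of independent Bernoulli variables, the Berry--Esseen theorem gives $P(Y_v\ge k)\ge c$. This proves the claim.

Let $Q$ be the number of close states among $X_1,\dots,X_n$. By the claim and the strong Markov property, $P(Q\ge j+2)\le(1-c)P(Q\ge j)$ for $j\ge1$, so $E[Q]\le C$. By Lemma \ref{lem:step}(ii), from every state other than $k$,
\[
P(T\le n)\le\sum_{t=1}^nP(X_t=k)\le CM^{-1/2}E[Q]\le CM^{-1/2}.
\]
Hence $P(T>jn)\ge(1-CM^{-1/2})^j$ for all $j$, and $E[T]\ge cn\sqrt M$. \qed
\end{proof}

\begin{corollary}
The limit \eqref{eq:main} holds for every $\kappa\in(0,1)$ and every $p\in(0,1)$.
\end{corollary}
\begin{proof}
If $\kappa$ lies in a gap $(a,b)$, the minimum in \eqref{eq:main} is attained at $a$ or $b$, and Theorem \ref{thm:gap} applies. If $\kappa\in\mathcal C$, then $d\to0$ and Theorem \ref{thm:fast} gives $1\le E[T]\le e^{o(M)}$. \qed
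\end{proof}

So every fixed switching probability is exponentially slow for almost every target. However, the users know the target when the second phase begins, and can choose $p$ to suit it. The gap of period two is $(\frac\lambda{1+\lambda},\frac1{1+\lambda})$. For $\kappa\ne1/2$, the choice
\[
p=\frac{|2\kappa-1|}{\max(\kappa,1-\kappa)}
\]
makes $\kappa$ one of its endpoints. If $k=\kappa M+O(\sqrt M)$, the mean settling time is then $\Theta(\sqrt M\log M)$, with no memory or extra feedback. The even split lies inside this gap for every $p$, so it is the only fraction that no fixed $p$ reaches quickly.

\section{Three or More Channels (Case 3)}\label{sec:case3}

We now return to RS itself, with $N\ge3$. Write $\kappa=(\kappa_1,\dots,\kappa_N)$, and number the channels so that $0<\kappa_1\le\dots\le\kappa_N$. Here we run the mean-field dynamics backwards from the target. For probability vectors $x,y$ and a nonempty proper subset $S$ of the channels, call $y$ a \emph{predecessor of $x$ via $S$} if $y_j\ge\kappa_j$ for $j\in S$, $y_j\le\kappa_j$ for $j\notin S$, and
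\begin{equation}\label{eq:pred}
x_j=y_j\mathbf 1\{j\notin S\}+\frac1N\sum_{i\in S}y_i\qquad\text{for all }j.
\end{equation}
An \emph{infinite past} of $\kappa$ is a sequence $y^0=\kappa,y^1,y^2,\dots$ in which each $y^n$ is a predecessor of $y^{n-1}$ via some set $S_n$.

\begin{lemma}\label{lem:past}
If $\kappa$ has no infinite past, then $P(T\le e^{cM})\to0$ for some $c>0$.
\end{lemma}
\begin{proof}
By a diagonal argument as in Lemma \ref{lem:lock}, there is $m$ such that no sequence $y^0,\dots,y^m$ satisfies all the defining relations, including $y^0=\kappa$, up to errors of $1/m$. If $T\ge m$, apply this to the normalized loads at times $T,T-1,\dots,T-m$, with the overloaded sets as the $S_n$. It shows that in one of the last $m$ slots some load differed from its conditional mean by more than $M/m$.

Also, at least $\min_jk_j$ users redraw in every slot before $T$, and hitting the target prescribes how many of them pick channel 1. So each slot succeeds with conditional probability at most $CM^{-1/2}$. By Hoeffding's inequality,
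\[
P(T\le t)\le CmM^{-1/2}+2Nt\,e^{-2M/m^2}.
\]
Take $t=e^{M/m^2}$. \qed
\end{proof}

\begin{theorem}\label{thm:many}
Suppose that at least one of the following holds:
\begin{enumerate}
\item[(i)] $\kappa_1=\dots=\kappa_N$;
\item[(ii)] $\kappa_l<\kappa_{l+1}<(N/l)\,\kappa_l$ for some $l$;
\item[(iii)] $\kappa_2<\kappa_N$ and $\kappa_2/\kappa_1\notin\{1,\ 1+N,\ 1+N+N^2,\ \dots\}$.
\end{enumerate}
Then $P(T\le e^{cM})\to0$ for some $c>0$, and $E[T]=e^{\Theta(M)}$.
\end{theorem}
\begin{proof}
From any state, the redrawing users can complete the target exactly in one slot. Hence $E[T]\le N^M$. By Lemma \ref{lem:past}, it remains to show that an infinite past is incompatible with each of the three conditions.

Given an infinite past, put $e_n=\frac1N\sum_{i\in S_n}y^n_i\ge\kappa_1/N$ and $z_n=e_1+\dots+e_n$. By \eqref{eq:pred},
\begin{equation}\label{eq:over}
0<e_{n+1}\le y^n_j\le\kappa_j+e_{n+1}\qquad\text{for all }n,j.
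\end{equation}
Moreover $y^{n-1}_j=e_n$ for $j\in S_n$, and $y^n_j=y^{n-1}_j-e_n$ for $j\notin S_n$. So $y^n_j=\kappa_j-z_n>0$ as long as $j\notin S_1\cup\dots\cup S_n$. Since $z_n\to\infty$, every channel $j$ eventually belongs to some $S_n$, and it first does so when $z_n=\kappa_j$. Under (i), $S_1$ would contain all channels, which is not allowed.

Suppose that $\kappa_l<\kappa_{l+1}$, and take $n$ with $z_n=\kappa_l$. Then $y^n_j=\kappa_j-\kappa_l$ for $j>l$. Both $y^n$ and $\kappa$ sum to $1$, so \eqref{eq:over} gives
\begin{equation}\label{eq:balance}
(N-l)\kappa_l=\sum_{j\le l}(y^n_j-\kappa_j)\le l\,e_{n+1}\le l\,y^n_{l+1}=l(\kappa_{l+1}-\kappa_l).
\end{equation}
Thus $\kappa_{l+1}\ge(N/l)\kappa_l$, which rules out (ii).

Under (iii) we have $\kappa_1<\kappa_2<\kappa_N$, and the case $l=1$ gives $\kappa_2\ge N\kappa_1$. Now let $l<N$ be the largest index with $\kappa_l=\kappa_2$, and take $n$ with $z_n=\kappa_2$. By \eqref{eq:over} and \eqref{eq:balance},
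\[
y^n_1\ge e_{n+1}\ge\frac{\kappa_2}{N-1}>\kappa_1 ,
\]
so $1\in S_n$. For $1\le i<n$ we have $S_i=\{1\}$, and hence $y^i_1=Ne_i$. Since $1\in S_{i+1}$, we also have $y^i_1=e_{i+1}$. Therefore $e_i=N^{i-1}\kappa_1$ for $i\le n$, and $\kappa_2=z_n=(1+N+\dots+N^{n-1})\kappa_1$. This contradicts (iii). \qed
\end{proof}

Conditions (i) and (ii) cover every nearly balanced target, namely those with $\kappa_N/\kappa_1<N/(N-1)$. Condition (iii) holds outside countably many hyperplanes, on an open set of full measure. The next result shows that exceptions exist for every $N$.

\begin{theorem}\label{thm:exception}
Let $\alpha=1-1/N$, and let $n$ be any integer with $\nu:=\alpha^n<1/2$. Put
\[
\kappa_1=\dots=\kappa_{N-1}=\frac{\nu}{N-\nu},\qquad\kappa_N=\frac{N(1-\nu)}{N-\nu}.
\]
If $k_j=\kappa_jM+O(1)$ for all $j$, then $E[T]=O(M^{(N-1)/2}\log M)$.
\end{theorem}
\begin{proof}
It suffices to show that $P(T\le C\log M)\ge cM^{-(N-1)/2}$ from every state. Before time $T$, while channel $N$ is not overloaded, it keeps its users and gains at least $cM$ more in each slot with probability $1-o(1)$. So with probability $1-o(1)$, within a bounded number of slots either the target is hit or channel $N$ is overloaded. We may therefore assume that the initial overloaded set $S_0$ contains $N$. Let $s_0M$ be the number of users on $S_0$, so that $\kappa_N-O(1/M)\le s_0\le1$.

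Consider the driven system in which the users on a prescribed set of channels redraw. The set is $S_0$ at time $0$, it is $\{N\}$ at the positive multiples of $n+1$, and it is $L=\{1,\dots,N-1\}$ at all other times. The users are independent, so \eqref{eq:hoeff} holds for each load. The driven system agrees with RS for as long as the prescribed set is the overloaded set.

For $i\ge1$ let $s_i$ be the mean fraction of users on channel $N$ at time $i(n+1)$. For $i\ge0$ and $1\le u\le n+1$, the mean fraction on channel $N$ at time $i(n+1)+u$ is $1-\alpha^{u-1}(1-s_i/N)$. Taking $u=n+1$ gives
\[
s_i-\kappa_N=(\nu/N)^i(s_0-\kappa_N).
\]

For $u\le n$, the mean fraction on channel $N$ is at most $1-\nu<\kappa_N$. From time $2$ on, the channels in $L$ have equal means, so at these times each of them exceeds $\kappa_1$ by a constant. The same is true at time $1$, when each is at least $s_0/N$, because $\kappa_N/N>\kappa_1$. So at any time not divisible by $n+1$, the overloaded set is $L$ with probability at least $1-e^{-cM}$.

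At time $i(n+1)$, $i\ge1$, the vector of mean fractions is
\[
\kappa+(s_i-\kappa_N)\left(-\tfrac1{N-1},\dots,-\tfrac1{N-1},1\right).
\]
Let $K$ be a large constant, and let $i^*=O(\log M)$ be the least $i\ge1$ with $|s_i-\kappa_N|\le K/\sqrt M$. For $1\le i<i^*$ we have $s_i-\kappa_N>(N/\nu)^{i^*-1-i}K/\sqrt M$. By \eqref{eq:hoeff}, for large $K$ the overloaded set is $\{N\}$ at all these times with probability at least $3/4$.

Put $t=i^*(n+1)$. For large $K$, with probability at least $3/4$ all loads at time $t-1$ are within $K\sqrt M$ of their means. Hence with probability at least $1/3$ this holds and RS agrees with the driven system up to time $t$. In the last slot $M'\ge cM$ users then redraw, and the target requires $M'/N+O(\sqrt M)$ of them on each channel. By Stirling's formula this multinomial outcome has probability at least $cM^{-(N-1)/2}$. \qed
\end{proof}

For example, on three channels RS reaches the proportions $4:4:15$ in expected time $O(M\log M)$, while $1:1:1$ and $4:5:14$ take exponential time.

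\section{Conclusion}\label{sec:conc}

We determined the exponential growth rate of the settling time of Random Selection for every two-channel target fraction. The rate vanishes exactly on a Sturmian Cantor set. We found exact asymptotics off this set and the order of growth on it. For three or more channels our answer is less complete. We showed that the time is exponential for almost every target and polynomial for some, but we have not computed the exponent or classified the targets left out by Theorem \ref{thm:many}. It would be interesting to know whether the fast targets have Hausdorff dimension zero for every $N$, and how fast a memoryless rule can be when its switching probability may depend on $M$.

\end{document}
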